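# Minimax Estimation of Stochastic Switched Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the infinite Hankel matrix of a mean square stable switched linear system (SLS) can be estimated from $T$ noisy samples when the state is hidden and the order $n$ is unknown. For $s$ modes and decay rate $\rho$, Sarkar, Rakhlin and Dahleh obtained squared Frobenius error $\tilde O(T^{-\Delta_s})$, where $\Delta_s=\log(1/\rho)/\log(s/\rho)<1$. We show that the minimax rate is $\min\{sn^2/T,\,T^{-\Delta_s}\}$, up to logarithmic factors, and attain it without knowing $n$. The bound involves neither the smallest Hankel singular value nor the smallest mode probability, and it also holds for a single trajectory. It gives estimates of balanced truncations with error $\tilde O(T^{-1/2})$. For each fixed order, a stable model with the optimal error can be computed in nearly linear time. For large orders we give a polynomial time estimator with error $\tilde O((n/T)^{\Delta_{\sqrt s}})$. Assuming the hardness of noisy XOR, no polynomial time estimator has a better exponent.

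## 1 Introduction

Switched linear systems model processes that alternate between several linear regimes. We consider

$$x_{k+1}=A_{\theta_k}x_k+Bu_k+\eta_{k+1},\qquad y_k=Cx_k+\zeta_k. \tag{1}$$

The state $x_k\in\mathbb R^n$ and the noises $\eta_k,\zeta_k$ are hidden. The input $u_k\in\mathbb R^m$, the output $y_k\in\mathbb R^p$ and the mode $\theta_k\in[s]$ are observed. There are $s\ge2$ modes, drawn i.i.d. with unknown probabilities $p_i>0$. The order $n$ is also unknown.

The system has $s^k$ Markov parameters $CA_{w_1}\cdots A_{w_k}B$ at lag $k$. Estimating them separately is expensive, as the next example shows.

**Example 1.** Let $C=e_1^\top$, $B=e_n$ and $A_i=\sum_{j<n}z_{ij}e_je_{j+1}^\top$, with unknown signs $z_{ij}$. The $s^{n-1}$ Markov parameters at lag $n-1$ equal $\pm1$, and all others vanish. Under uniform switching, a method that assigns zero to unseen mode sequences needs $\Omega(s^{n-1})$ samples to halve the error of the zero estimate. Yet the system is described by fewer than $sn$ signs, and Theorem 1 below learns it from polynomially many samples.

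We determine how much can be gained by estimating the Markov parameters jointly, and how much of that gain is available in polynomial time.

### 1.1 Related Work

The closest work is that of Sarkar, Rakhlin and Dahleh [1]. They run one regression for each mode sequence and select the size of a Hankel matrix from the data. With $N$ rollouts, their Theorem 2 gives squared Hankel error $\tilde O(N^{-\Delta_s})$, and their Theorem 3 gives parameter error $\tilde O(N^{-\Delta_s/2})$.

Rácz, Petreczky and Daróczy [2] obtain parameter error $O(T^{-1/2})$ from one trajectory. They assume bounded signals and a strong form of quadratic stability. They also need the order and a nonsingular $n\times n$ Hankel submatrix to be specified. Their bound depends on the conditioning of this submatrix and on inverse probabilities of mode sequences, which are exponentially large in Example 1. Petreczky, Leth, Lukács and Daróczy [3] analyze prediction error minimization over a given stable family and obtain squared error $O(\log T/\sqrt T)$. For partially observed bilinear systems, the regression described in [4] has dimension exponential in the memory length.

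The Markov parameters form a weighted automaton, and we use several ideas from that literature. Balle and Mohri [5] prove generalization bounds for such automata. For tensor networks, Khavari and Rabusseau [6] bound complexity by counting sign patterns, and Michel and Nouy [7] study penalized model selection. Our approximation lemma is a matrix valued version, with a weaker constant, of a theorem of Balle, Panangaden and Precup [8]. As in [1], model selection uses pairwise comparisons in the manner of [9].

Our polynomial time estimator combines singular value thresholding [10] with tensor unfolding [11]. Barak and Moitra [12] related tensor completion to random XOR. Bresler and Harbuzova [13] formulate the XOR hardness conjecture for weak signals.

## 2 Preliminaries

A *word* $w=w_1\cdots w_k$ is a finite sequence of modes. Its length is $|w|=k$, and $\emptyset$ is the empty word. Put $A_w=A_{w_1}\cdots A_{w_k}$ and $f(w)=CA_wB$. For any numbers $v_1,\dots,v_s$, put $v_w=\prod_jv_{w_j}$. As in [1], the Hankel matrix has blocks indexed by pairs of words:

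$$\mathcal H[a,b]=\sqrt{p_{ab}}\,f(ab).$$

Its rank is at most $n$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros.

**Definition 1.** The SLS is *mean square stable* if the spectral radius $\rho_{\max}$ of $\sum_ip_iA_i\otimes A_i$ is less than one.

We measure memory by constants $\kappa$ and $\rho\in(0,1)$ such that

$$\mathcal E_k:=\sum_{|w|=k}p_w\big(\|CA_wB\|_F^2+\|CA_w\|_F^2\big)\le\kappa\rho^k\qquad(k\ge0). \tag{2}$$

Every $\rho\in(\rho_{\max},1)$ is admissible, by Proposition 1 below. The truncation estimate in [1] uses such a bound with $\rho=\rho_{\max}$. For $z>1$ we write

$$\Delta_z=\frac{\log(1/\rho)}{\log(z/\rho)}.$$

**Definition 2.** Let $\mathcal H=U\Sigma V^\top$ be a reduced SVD. The *balanced realization* $(C^\circ,\{\tilde A_i\},B^\circ)$ is the one for which $U\Sigma^{1/2}$ has block rows $C^\circ\tilde A_a$ and $\Sigma^{1/2}V^\top$ has block columns $\tilde A_bB^\circ$ (Proposition 6). Thus $\tilde A_i$ includes the weight $\sqrt{p_i}$. Keeping the first $r$ coordinates gives the *balanced truncation* $(C^{(r)},\{\tilde A_i^{(r)}\},B^{(r)})$.

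A random vector $\xi$ is $\mathrm{subg}(\nu)$ if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\nu\|v\|^2/2}$ for all $v$. Unmarked matrix norms are operator norms, and $c$ denotes positive absolute constants. The notation $\tilde O$ hides powers of the quantities $L,\ell$ defined below, and constants depending on $s,m,p,\beta,\kappa,\rho$. It hides no other dependence on the system.

## 3 Contributions

The table lists squared Frobenius errors up to logarithmic factors, for fixed $s,m,p,\beta,\kappa,\rho$.

| Result | Error | Running time |
|---|---|---|
| [1] | $T^{-\Delta_s}$ | polynomial |
| Theorem 1 | $\min\{n^2/T,\ T^{-\Delta_s}\}$ | unrestricted |
| Theorem 2, for $n\le r_{\max}$ | $n^2/T$ | $T(\log T)^{O(r_{\max}^2)}$ |
| Theorem 4 | $\min\{(n/T)^{\Delta_{\sqrt s}},\ T^{-\Delta_s}\}$ | polynomial, for all $n$ |

- We replace the exponent $\Delta_s$ of [1] by $1$, for the Hankel matrix and for balanced truncations (Theorems 1–3). For comparison, $\Delta_s\approx0.07$ when $s=4$ and $\rho=0.9$. To our knowledge, this is the first sample complexity bound for this problem that is polynomial in the order.
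- We prove a matching lower bound (Theorem 5). The rate of [1] is therefore optimal only when $n$ is at least about $T^{(1-\Delta_s)/2}$.
- In fully polynomial time, we replace $s$ by $\sqrt s$ in the exponent (Theorem 4). Theorem 6 shows that this is optimal under a hardness conjecture. No other result is conditional.

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

The system is mean square stable and satisfies the following two assumptions, taken from [1] up to the normalization of the noise.

**Assumption 1.** The sequences $(\theta_k),(u_k),(\eta_k),(\zeta_k)$ are i.i.d. and mutually independent. The inputs are $\mathcal N(0,I)$, the noises are $\mathrm{subg}(1)$, and the initial state is zero.

**Assumption 2.** We know $s$ and a number $\beta\ge1$ such that $\|CA_wB\|_F\le\beta$ and $\|CA_w\|_F\le\beta$ for every word $w$.

We observe $N$ blocks of $L\ge2$ steps, so $T=NL$. The blocks may be independent rollouts, as in [1], or consecutive pieces of one trajectory. Number the times in a block $0,\dots,L$, and let $W_k=\theta_{L-1}\cdots\theta_{L-k}$. The last output of the block is

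$$y=\sum_{k<L}f(W_k)u_{L-1-k}+\xi+e,\qquad \xi=\sum_{k<L}CA_{W_k}\eta_{L-k}+\zeta_L. \tag{3}$$

Here $e=CA_{W_L}x_0$ is the contribution of earlier blocks, which is zero for rollouts. Write $\mathbf u=(u_{L-1};\dots;u_0)$, and mark block $t$ by a superscript. The modes, inputs and vectors $\xi$ of different blocks are independent.

### 4.2 Significance of $L$ and $N$

In [1], the useful lags are limited by the need to see each word repeatedly. We have no such limit, and need only that a block cover the memory of the system. Fix $\delta\in(0,1/5)$. All upper bounds assume

$$\sum_{k\ge L}(k+1)\mathcal E_k\le\frac{\delta^2}{mLN^2}. \tag{4}$$

**Proposition 1.** *For every $\rho\in(\rho_{\max},1)$, inequality (2) holds with $\kappa=2\beta^2\big(2/(\rho-\rho_{\max})\big)^{n^2}$. Whenever (2) holds, condition (4) follows from*

$$L\ge\frac2{1-\rho}\log\frac{16\kappa mN^2}{\delta^2(1-\rho)^3}.$$

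The proof is in Appendix C.1. Thus $L=O(\log N)$ suffices. If nothing is known about the memory, $L=\lceil\log^2N\rceil$ works for all large $N$. In both cases, rates in $N$ and in $T$ agree up to logarithms.

## 5 Algorithmic Details

The method has three steps.

- (a) Fit a model of each order by least squares, with its Markov parameters clipped.
- (b) Select an order by comparing the fits, and form the Hankel estimate.
- (c) Obtain system parameters from an SVD.

We use the following constants, where $c_0$ is a sufficiently large absolute constant.

| Symbol | Definition |
|---|---|
| $\ell$ | $\log(2smp\beta T/\delta)$ |
| $D_r$ | $sr^2+r(m+p)$, the number of parameters at order $r$ |
| $\mathrm{pen}(r)$ | $c_0\beta^2L^2\ell D_r/N$ |
| $h$ | $\sqrt{\ell/N}$ |
| $\pi_i$ | the fraction of blocks with $\theta_0=i$ |
| $p_i^-$ | $\max(\sqrt{\pi_i}-h,0)^2$ |
| $p_i^+$ | $(\sqrt{\pi_i}+h)^2$ |

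### 5.1 Markov parameter estimation

Let $\mathcal G_r$ be the set of functions $g(w)=C'A'_wB'$ of order $r$. We impose no stability or norm constraint on their matrices. Let $\operatorname{clip}$ be the projection onto the Frobenius ball of radius $2\beta$. Define the loss and the risk by

$$\hat{\mathcal L}(g)=\frac1N\sum_{t=1}^N\Big\|y^t-\sum_{k<L}\operatorname{clip}(g(W_k^t))\,u^t_{L-1-k}\Big\|^2,$$

$$\mathcal R(g)=\sum_{|w|<L}p_w\|\operatorname{clip}(g(w))-f(w)\|_F^2.$$

**Proposition 2.** *With probability at least $1-4\delta$, for all $r\ge1$ and all $g\in\mathcal G_r$,*

$$\tfrac14\mathcal R(g)-\mathrm{pen}(r)\le\hat{\mathcal L}(g)-\hat{\mathcal L}(f)\le3\mathcal R(g)+\mathrm{pen}(r).$$

The proof, in Appendix C.2, covers the clipped functions directly. No Hankel matrix is inverted, which is why no singular value enters the bound.

### 5.2 Model Selection

**Algorithm 1.** The input is a family of nonempty sets $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{r_{\max}}$ with $\mathcal F_r\subseteq\mathcal G_r$. The sets may depend on the data.

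1. For each $r$, find $\hat g_r\in\mathcal F_r$ with $\hat{\mathcal L}(\hat g_r)\le\inf_{\mathcal F_r}\hat{\mathcal L}+1/N$.
2. Let $\hat n$ be the least $r$ such that $\hat{\mathcal L}(\hat g_r)\le\hat{\mathcal L}(\hat g_{r'})+2\,\mathrm{pen}(r')$ for all $r\le r'\le r_{\max}$. Put $\hat g=\hat g_{\hat n}$.
3. Set $\hat{\mathcal H}[a,b]=\sqrt{p^-_{ab}}\operatorname{clip}(\hat g(ab))$ for $|ab|<L$. Set all other blocks to zero.

The next theorem is our main result.

**Theorem 1.** *Run Algorithm 1 with $\mathcal F_r=\mathcal G_r$ and $r_{\max}=N$. With probability at least $1-4\delta$, we have $\hat n\le n$ and*

$$\|\hat{\mathcal H}-\mathcal H\|_F^2\le c\min_{r\ge1}\Big\{L\sum_{j>r}\sigma_j^2+\beta^2L^4\ell\,\frac{sr^2+r(m+p)}N\Big\}. \tag{5}$$

*In particular, $\|\hat{\mathcal H}-\mathcal H\|_F^2=\tilde O\big(\min\{n^2/N,\ N^{-\Delta_s}\}\big)$.*

The proof is in Appendix C.3. A system of large order with rapidly decaying singular values is thus learned at the price of its effective order. By Proposition 1, with $L$ chosen as there, accuracy $\varepsilon$ requires a number of samples polynomial in $n,s,m,p,\beta$, $1/(1-\rho_{\max})$, $1/\varepsilon$ and $\log(1/\delta)$.

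Clipping complicates the optimization, and the clipped estimate need not have low rank. Constraints on high moments remove both difficulties. Put $q=\lceil\log_2T\rceil$. Let $\mathcal F_r^*$ consist of the functions $g$ with an order $r$ realization $(C',\{A'_i\},B')$ satisfying:

- (i) $\sum_t\sum_{k<L}\|g(W_k^t)\|_F^{2q}\le T\beta^{2q}$;
- (ii) $\sum_{|w|<L}p_w^-\|g(w)\|_F^{2q}\le L\beta^{2q}$;
- (iii) $\sum_ip_i^-A'_i\otimes A'_i$ has spectral radius below one, and $\sum_{|w|\ge L}(|w|+1)p_w^-\|g(w)\|_F^2\le1/N$.

**Theorem 2.** *Run Algorithm 1 with $\mathcal F_r=\mathcal F_r^*$ and $r_{\max}\ge n$. With probability at least $1-5\delta$, it uses $N(L\ell)^{O(D_{r_{\max}})}$ arithmetic operations and yields a mean square stable SLS $\hat M$ of order $\hat n\le n$ whose Hankel matrix satisfies*

$$\|\mathcal H(\hat M)-\mathcal H\|_F^2\le c\beta^2L^4\ell D_n/N.$$

*If $\sigma_n^2$ exceeds this bound, then $\hat n=n$.*

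The proof is in Appendix C.4. The choices $L=\lceil\log^2N\rceil$ and $r_{\max}=\lceil(\log N)^{1/3}\rceil$ use no knowledge of the order or the memory. For every fixed system and all large $N$, they give squared error $\tilde O(1/N)$ in time $N^{1+o(1)}$.

### 5.3 Parameter Estimation

For a matrix $X$ with block rows indexed by words, define $S_iX$ by $(S_iX)[a]=X[ai]$.

**Algorithm 2.** The input is a finite rank estimate $\hat{\mathcal H}$ and an order $r$.

1. From the leading $r$ singular triples, form $\hat O=\hat U_r\hat\Sigma_r^{1/2}$ and $\hat R=\hat V_r\hat\Sigma_r^{1/2}$.
2. Return $\hat C=\hat O[\emptyset]$, $\hat B=\hat R[\emptyset]^\top$ and $\hat A_i=\hat O^\dagger S_i\hat O$.

**Theorem 3.** *Let $\gamma=\max_i\|\tilde A_i\|$ and $\mathrm{gap}_r=\sigma_r-\sigma_{r+1}>0$. If $\|\hat{\mathcal H}-\mathcal H\|_F\le\varepsilon\le\mathrm{gap}_r/4$, then there is an orthogonal $Q$ such that*

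$$\max\big(\|\hat C-C^{(r)}Q\|,\ \|\hat B-Q^\top B^{(r)}\|\big)\le\frac{5\sqrt{\sigma_r}\,\varepsilon}{\mathrm{gap}_r},\qquad \max_i\|\hat A_i-Q^\top\tilde A_i^{(r)}Q\|\le\frac{13(1+\gamma)\varepsilon}{\mathrm{gap}_r}.$$

The proof is in Appendix C.5. Theorems 1 and 2 supply $\varepsilon=\tilde O(n/\sqrt N)$, in place of the $\tilde O(N^{-\Delta_s/2})$ of [1]. A positive gap is what makes the leading $r$ dimensional subspace unique. Unweighted state matrices are obtained by dividing $\hat A_i$ by $\sqrt{\pi_i}$.

### 5.4 Polynomial Time Estimation

The running time in Theorem 2 is exponential in the square of the order. The next algorithm avoids this. Put $d_k=s^{\lceil k/2\rceil}$ and $\lambda_k^2=\Lambda d_k/N$, where $\Lambda=c_1\beta^2mpL^3\ell^4$ and $c_1$ is a sufficiently large absolute constant.

**Algorithm 3.**

1. For each $k<L$, form the matrix with the following blocks, for $|a|=\lceil k/2\rceil$ and $|b|=\lfloor k/2\rfloor$:
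$$Y_k[a,b]=\frac{\mathbf 1\{p^+_{ab}\ge1/(Nd_k)\}}{N\sqrt{p^+_{ab}}}\sum_{t:\,W_k^t=ab}y^t(u^t_{L-1-k})^\top.$$
2. Obtain $\hat M_k$ from $Y_k$ by deleting the singular values that are at most $2\lambda_k$.
3. For $|ab|<L$, let $\hat{\mathcal H}[a,b]$ be the block of $\hat M_{|ab|}$ belonging to the word $ab$. Set all other blocks to zero.

Each $Y_k$ has at most $N$ nonzero blocks. The SVDs, and any requested entry of $\hat{\mathcal H}$, can therefore be computed in time polynomial in $T,s,m,p$.

**Theorem 4.** *With probability at least $1-4\delta$, Algorithm 3 satisfies*

$$\|\hat{\mathcal H}-\mathcal H\|_F^2=\tilde O\big(\min\{(n/N)^{\Delta_{\sqrt s}},\ N^{-\Delta_s}\}\big).$$

Appendix C.6 proves this with explicit dependence on all parameters.

## 6 Lower Bounds

Let $\mathcal M_{n,\rho}$ be the class of mean square stable systems of order at most $n$ with $m=p=1$, $p_i=1/s$, $\eta_k=0$ and $\zeta_k\sim\mathcal N(0,1)$ that satisfy Assumption 2 and (2) with $\beta=\kappa=1$. In this section the estimator may know $n$ and $\rho$, and the $T$ steps may be divided into rollouts in any fixed way.

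**Theorem 5.** *Let $n\ge6$ and $T\ge s/\rho$. For every estimator there is a system in $\mathcal M_{n,\rho}$ for which, with probability at least $1/7$,*

$$\|\hat{\mathcal H}-\mathcal H\|_F^2\ge c\min\{sn^2/T,\ s^{-2}T^{-\Delta_s}\}.$$

Theorems 1 and 5 determine the minimax rate, up to logarithms, jointly in $n$ and $T$.

A *noisy $K$-XOR sample* with uniformly random secret $x\in\{\pm1\}^d$ and bias $\epsilon$ consists of a uniform $K$-subset $S\subset[d]$ and a label in $\{\pm1\}$ with mean $\epsilon\prod_{i\in S}x_i$. Efficient detection from $M$ samples is believed to require $M\epsilon^2\ge d^{K/2-o(1)}$. We use the following form of this belief.

**Conjecture 1.** *Fix $K\ge3$ and $\alpha>0$. No randomized polynomial time test distinguishes bias $d^{-\alpha}$ from bias zero, with error probability $o(1)$, using $d^{K/2+2\alpha-1/2}$ samples.*

**Theorem 6.** *Assume Conjecture 1. Fix $s$, $\rho$, $\Delta>\Delta_{\sqrt s}$ and $b>0$. No estimator whose entries are computable in time polynomial in $T$ and $n$ achieves $\|\hat{\mathcal H}-\mathcal H\|_F^2\le b\,n^bT^{-\Delta}$ with probability $2/3$ for all $n$, $T$ and all systems in $\mathcal M_{n,\rho}$.*

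For $\rho\ge s^{-1/2}$ the proof uses at most $d^K$ samples, the range treated in [13, Believed Hardness 2.1]. For smaller $\rho$ it uses the same threshold with repeated subsets. The two theorems are proved in Appendices C.7 and C.8.

## 7 Discussion

The problem has three exponents. Without a restriction on the order, the best exponent is $\Delta_s$. If a polynomial factor in the order is allowed, it is $1$. If the estimator must also run in polynomial time, it is $\Delta_{\sqrt s}$, subject to Conjecture 1.

Polynomial dependence on $n$ requires some condition like Assumption 2. Otherwise a system of order $n$ can place all its energy on one word of length $n-1$, and it cannot be learned until that word occurs. We have not optimized the powers of $L$. Sharp dependence on the memory length, and the case of hidden modes, are not addressed here.

## References

1. T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.
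2. D. Rácz, M. Petreczky, B. Daróczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.
3. M. Petreczky, J. Leth, E. Lukács, B. Daróczy. From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767.
4. Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, S. Dean. Learning and control beyond linearity: towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338.
5. B. Balle, M. Mohri. Generalization bounds for weighted automata. arXiv:1610.07883.
6. B. Khavari, G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.
7. B. Michel, A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165.
8. B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. arXiv:1711.05994.
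9. A. Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Trans. Inform. Theory*, 1998.
10. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
11. A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
12. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
13. G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
14. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
15. M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.*, 1974.
16. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
17. S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM*, 1996.
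18. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
19. E. Gilbert. Synchronization of binary messages. *IRE Trans. Inform. Theory*, 1960.
20. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

## A Probabilistic Inequalities

**Proposition 3.** *There is an event $\Omega$ of probability at least $1-2\delta$ on which*

$$\max_i|\sqrt{\pi_i}-\sqrt{p_i}|\le h,\qquad\frac1N\sum_t\|e^t\|\,\|\mathbf u^t\|\le\frac1N.$$

*In particular, $p_i^-\le p_i\le p_i^+$ on $\Omega$.*

*Proof.* The relative entropy between Bernoulli laws with means $x$ and $x'$ is at least $(\sqrt x-\sqrt{x'})^2$. By Chernoff's bound, the first inequality fails with probability at most $2se^{-Nh^2}\le\delta$.

Expanding $e^t$ in the earlier inputs and noises gives $\mathbb E\|e^t\|^2\le\sum_{k\ge L}\mathcal E_k$. Since $\mathbb E\|\mathbf u^t\|^2=mL$, condition (4) and Cauchy–Schwarz give $\mathbb E\|e^t\|\|\mathbf u^t\|\le\delta/N$. Now apply Markov's inequality. ∎

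**Proposition 4.** *If $\max(\sqrt{p_i}-2h,0)\le v_i\le\sqrt{p_i}$ for all $i$, then $\sum_{|w|=k}(\sqrt{p_w}-v_w)^2\le4k^2sh^2$.*

*Proof.* The vectors $(\sqrt{p_i})$ and $(v_i)$ have norm at most one and distance at most $2h\sqrt s$. Pass from one $k$th tensor power to the other by replacing one factor at a time. ∎

**Proposition 5** (Matrix Bernstein [14]). *Let $X_1,\dots,X_N$ be i.i.d. matrices of size $d\times d'$. Suppose $\|X_1\|\le b$, and $\mathbb EX_1X_1^\top$ and $\mathbb EX_1^\top X_1$ have norm at most $v$. With probability at least $1-(d+d')e^{-x}$,*

$$\Big\|\frac1N\sum_tX_t-\mathbb EX_1\Big\|\le c\Big(\sqrt{\frac{vx}N}+\frac{bx}N\Big).$$

## B Miscellaneous Results on Systems Theory

**Proposition 6** (Realization [15]). *Let $F$ be a matrix valued function of words whose Hankel matrix $(F(ab))_{a,b}$ has finite rank $r$. For every factorization $OR^\top$ of this matrix with $r$ columns, there are matrices $C,\tilde A_i,B$ of order $r$ with $O[a]=C\tilde A_a$ and $R[b]^\top=\tilde A_bB$.*

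If $F$ vanishes beyond length $k$, then $O\tilde A_wR^\top=0$ for $|w|>k$. Hence $\tilde A_w=0$ for those words, and the realization is mean square stable.

**Proposition 7** (compare [8, Theorem 7.1]). *For every $r$, some $g\in\mathcal G_r$ satisfies $\mathcal R(g)\le2\sum_{j>r}\sigma_j^2$.*

*Proof.* Put $F(w)=\sqrt{p_w}f(w)$. Take the realization $(C,\tilde A_i,B)$ of $F$ belonging to the factorization $U\cdot\Sigma V^\top$. The identity $U^\top U=I$ gives

$$C^\top C+\sum_i\tilde A_i^\top\tilde A_i=I.$$

Let $\Pi$ project onto the first $r$ coordinates, with $\Pi=I$ if $r\ge\operatorname{rank}\mathcal H$. Let $U'$ have block rows $U'[a]=C\Pi\tilde A_{a_1}\cdots\Pi\tilde A_{a_{|a|}}$, with $U'[\emptyset]=C$. Since $C^\top C+\sum_i(\Pi\tilde A_i)^\top\Pi\tilde A_i\preceq I$, induction on the maximal word length gives $\|U'\|\le1$.

The function $F'(w)=U'[w]\Pi B$ has order at most $r$. In the $\ell_2$ norm over all words, $\|F'\|\le\|B\|_F=\|F\|$. Inserting the projections one at a time gives

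$$F(w)-F'(w)=\sum_{ab=w}U'[a](I-\Pi)\tilde A_bB.$$

Therefore

$$\langle F,F-F'\rangle=\langle\mathcal H,\,U'(I-\Pi)\Sigma V^\top\rangle=\operatorname{tr}\big(U^\top U'(I-\Pi)\Sigma^2\big)\le\sum_{j>r}\sigma_j^2.$$

It follows that

$$\|F-F'\|^2=2\langle F,F-F'\rangle+\|F'\|^2-\|F\|^2\le2\sum_{j>r}\sigma_j^2.$$

Take $g(w)=F'(w)/\sqrt{p_w}$. Clipping fixes $f(w)$ and does not increase distances, so the claim follows. ∎

## C Proofs from the main paper

Throughout, $\nu=2L\beta^2$. Given the modes, the vector $\xi$ in (3) is $\mathrm{subg}(\nu)$ and independent of $\mathbf u$.

### C.1 Proof of Proposition 1

Let $\Phi(X)=\sum_ip_iA_iXA_i^\top$, with eigenvalues $\mu_1,\dots,\mu_{n^2}$. Then $\mathcal E_k=\operatorname{tr}\big(C\,\Phi^k(BB^\top+I)\,C^\top\big)$ is a linear functional of $\Phi^k$, and $\mathcal E_k\le2\beta^2$. Newton interpolation and Cayley–Hamilton give

$$\Phi^k=\sum_{j\le\min(k,\,n^2-1)}\mathsf h_{k-j}(\mu_1,\dots,\mu_{j+1})\prod_{i\le j}(\Phi-\mu_i).$$

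Here $\mathsf h_{k-j}$ is the sum of all $\binom kj$ monomials of degree $k-j$. The coefficients of $\prod_{i\le j}(z-\mu_i)$ have absolute sum at most $2^j$. With $x=\rho-\rho_{\max}$, we obtain

$$\mathcal E_k\le2\beta^2\sum_{j\le\min(k,\,n^2-1)}\binom kj\rho_{\max}^{k-j}2^j\le2\beta^2(2/x)^{n^2}(\rho_{\max}+x)^k.$$

The second claim follows from

$$L\sum_{k\ge L}(k+1)\rho^k\le\rho^{L/2}\sum_{k\ge0}(k+1)^2\rho^{k/2}\le\frac{16e^{-(1-\rho)L/2}}{(1-\rho)^3}.\qquad∎$$

### C.2 Proof of Proposition 2

*A fixed model.* For one block, let $E\in\mathbb R^{p\times mL}$ have blocks $\operatorname{clip}(g(W_k))-f(W_k)$, and put $X=\|E\|_F^2$. Then $X\le9\nu/2$ and $\mathbb EX=\mathcal R(g)$. Define $Z(g)=\|E\mathbf u\|^2-2\xi^\top E\mathbf u$. By (3),

$$\hat{\mathcal L}(g)-\hat{\mathcal L}(f)=\frac1N\sum_tZ^t(g)-\frac2N\sum_t(e^t)^\top E^t\mathbf u^t. \tag{6}$$

On $\Omega$, the last term has absolute value at most $6\nu/N$ for every $g$.

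Let $\lambda=1/(27\nu)$. Integrating over $\xi$ gives

$$\mathbb E[e^{\lambda Z}\mid\theta,\mathbf u]\le e^{\frac32\lambda\|E\mathbf u\|^2},\qquad\mathbb E[e^{-\lambda Z}\mid\theta,\mathbf u]\le e^{-\frac12\lambda\|E\mathbf u\|^2}.$$

Next integrate over the Gaussian vector $\mathbf u$. Since $3\lambda X\le1/2$,

$$\mathbb E[e^{\lambda Z}\mid\theta]\le\det(I-3\lambda E^\top E)^{-1/2}\le(1-3\lambda X)^{-1/2}\le1+3\lambda X,$$

$$\mathbb E[e^{-\lambda Z}\mid\theta]\le\det(I+\lambda E^\top E)^{-1/2}\le(1+\lambda X)^{-1/2}\le1-\lambda X/4.$$

The $Z^t(g)$ are i.i.d. By Chernoff's bound, with probability at least $1-2e^{-x}$,

$$\tfrac14\mathcal R(g)-\frac{27\nu x}N\le\frac1N\sum_tZ^t(g)\le3\mathcal R(g)+\frac{27\nu x}N. \tag{7}$$

*A finite cover.* We use Warren's bound, in the form that allows zero signs [16]: $J$ real polynomials of degree at most $d$ in $D$ variables have at most $(cJd)^D$ sign patterns.

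Put $\tau=\delta/(N(7mL+p))$. Take a grid in $[-2\beta,2\beta]$ that contains zero and both endpoints, has mesh at most $\beta\tau/\sqrt{mp}$, and has at most $c\sqrt{mp}/\tau$ points. For each word $|w|<L$, entry $(i,j)$ and grid point $z$, consider

$$\|g(w)\|_F^2-4\beta^2,\qquad g(w)_{ij}-z,\qquad4\beta^2g(w)_{ij}^2-z^2\|g(w)\|_F^2.$$

These are polynomials of degree at most $2L+2$ in the $D_r$ parameters. Their signs determine the sign of every $\operatorname{clip}(g(w))_{ij}-z$. Two models with the same pattern therefore have clipped values within Frobenius distance $\beta\tau$ on every word of length below $L$.

Choose one model for each pattern. There are fewer than $s^L$ such words, so this gives a deterministic set $\mathcal N_r\subset\mathcal G_r$ with $\log|\mathcal N_r|\le cD_rL\ell$. Apply (7) to its members with $x=\log|\mathcal N_r|+r+\log(2/\delta)$. The total failure probability, summed over $r$, is at most $\delta$.

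*All models.* If $g$ and $g'$ have the same pattern, then $\|E-E'\|_F\le\tau\sqrt\nu$. Hence

$$|\mathcal R(g)-\mathcal R(g')|\le6\nu\tau\le\nu/N,\qquad|Z(g)-Z(g')|\le\tau\big(7\nu\|\mathbf u\|^2+\|\xi\|^2\big).$$

The last bound does not depend on $g$ or $r$, and its mean is at most $\delta\nu/N$. Its average over the blocks is thus at most $\nu/N$ with probability $1-\delta$. Together with (6) and (7), this proves the proposition on an event of probability $1-4\delta$ contained in $\Omega$. ∎

### C.3 Model Selection Results

**Proposition 8.** *On the event of Proposition 2, for every $r\le r_{\max}$ and $g\in\mathcal F_r$, Algorithm 1 satisfies*

$$\mathcal R(\hat g)\le30\,\mathcal R(g)+20\,\mathrm{pen}(r).$$

*If $f\in\mathcal F_r$, then $\hat n\le r$. Moreover,*

$$\|\hat{\mathcal H}-\mathcal H\|_F^2\le2L\,\mathcal R(\hat g)+9\beta^2L^4s\ell/N. \tag{8}$$

*Proof.* Put $z_j=\hat{\mathcal L}(\hat g_j)-\hat{\mathcal L}(f)$ and $b=3\mathcal R(g)+2\,\mathrm{pen}(r)$. Proposition 2 gives $z_j+\mathrm{pen}(j)\ge\mathcal R(\hat g_j)/4\ge0$ for all $j$. Since the sets are nested and $1/N\le\mathrm{pen}(r)$, it also gives $z_j\le b$ for $j\ge r$.

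If $\hat n\le r$, the selection rule gives $z_{\hat n}+\mathrm{pen}(\hat n)\le z_r+3\,\mathrm{pen}(r)\le5b/2$.

If $\hat n>r$, then the order $\hat n-1$ was rejected by some $r'\ge\hat n$. Thus

$$b\ge z_{\hat n-1}>z_{r'}+2\,\mathrm{pen}(r')\ge\mathrm{pen}(r')\ge\mathrm{pen}(\hat n),$$

and $z_{\hat n}+\mathrm{pen}(\hat n)\le2b$. In both cases $\mathcal R(\hat g)\le10b$.

If $f\in\mathcal F_r$, then $z_r\le1/N\le z_{r'}+2\,\mathrm{pen}(r')$ for all $r'\ge r$. So $r$ passes the test.

For (8), note that a word $w$ occupies $|w|+1$ blocks of $\mathcal H$. By (4), the words of length at least $L$ contribute at most $1/N$. For a shorter word, the error in each block is

$$\sqrt{p_w^-}\,\big(\operatorname{clip}(\hat g(w))-f(w)\big)+\big(\sqrt{p_w^-}-\sqrt{p_w}\big)f(w).$$

Square and sum, using $p_w^-\le p_w$ and Proposition 4. ∎

*Proof of Theorem 1.* Propositions 7 and 8 give $\hat n\le n$ and the bound (5) for each $r\le N$. For $r>N$, use (8) and $\mathcal R(\hat g)\le9L\beta^2$. The choice $r=n$ gives $\tilde O(n^2/N)$.

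For the other rate, let $j$ be the largest integer with $(s/\rho)^{2j}\le N$. Then $s^{2j}/N\le N^{-\Delta_s}$ and $\rho^{2j+2}\le N^{-\Delta_s}$. Setting to zero the rows and columns of $\mathcal H$ indexed by words of length at most $j$ is a change of rank at most $r=2(m+p)s^j$. Only words of length at least $2j+2$ remain. By Eckart–Young,

$$\sum_{i>r}\sigma_i^2\le\sum_{k\ge2j+2}(k+1)\kappa\rho^k=\tilde O(N^{-\Delta_s}).$$

Also $D_r/N=\tilde O(N^{-\Delta_s})$. Substituting this $r$ in (5) completes the proof. ∎

### C.4 Proof of Theorem 2

*Accuracy.* Work on the event of Proposition 2. The true system satisfies (i) and (ii) by Assumption 2. It satisfies (iii) by (4) and $p_i^-\le p_i$; stability holds because $\sum_{|w|=k}p_w^-A_wA_w^\top\preceq\sum_{|w|=k}p_wA_wA_w^\top\to0$. So $f\in\mathcal F_n^*$, and Proposition 8 gives

$$\hat n\le n,\qquad\|\hat{\mathcal H}-\mathcal H\|_F^2\le c\beta^2L^4\ell D_n/N.$$

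Let $(C',\{A_i'\},B')$ be the realization of $\hat g$ satisfying (i)–(iii). Let $\hat M$ have matrices $C',B'$, probabilities $\pi_i$, and state matrices $\sqrt{p_i^-/\pi_i}\,A'_i$, taken to be zero if $\pi_i=0$. By (iii), it is mean square stable. Its Hankel blocks are $\sqrt{p^-_{ab}}\,\hat g(ab)$.

Every matrix $G$ satisfies $\|G-\operatorname{clip}(G)\|_F^2\le\|G\|_F^{2q}/(2\beta)^{2q-2}$. So (ii) and (iii) give

$$\|\mathcal H(\hat M)-\hat{\mathcal H}\|_F^2\le4\beta^2L^24^{-q}+1/N\le5\beta^2/N.$$

This proves the error bound. If $\hat n<n$, then $\mathcal H(\hat M)$ has rank below $n$, and its squared error is at least $\sigma_n^2$.

*Running time.* We use the following result [17]. Given $J$ polynomials of degree at most $d$ in $D$ variables, one can compute an algebraic point realizing each feasible sign pattern in $J^{D+1}d^{O(D)}$ arithmetic operations.

By (i), $\|g(W_k^t)\|_F\le T^{1/(2q)}\beta\le2\beta$. Clipping is thus inactive on the data, and $\hat{\mathcal L}$ agrees on $\mathcal F_r^*$ with a polynomial in the parameters.

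To express (iii), put $\Psi(X)=\sum_ip_i^-A_i'XA_i'^\top$. Introduce $P_j=X_jX_j^\top$ with $X_0,X_1,X_2\in\mathbb R^{r\times r}$, and require

$$P_0=I+\Psi(P_0),\qquad P_1=\Psi^L(B'B'^\top)+\Psi(P_1),\qquad P_2=P_1+\Psi(P_2),$$

$$\operatorname{tr}\big(C'(LP_1+P_2)C'^\top\big)\le1/N.$$

The first equation is the Lyapunov criterion for $\Psi$ to have spectral radius below one. The other two then force $LP_1+P_2=\sum_{k\ge L}(k+1)\Psi^k(B'B'^\top)$. So these conditions are solvable exactly when (iii) holds.

Merge the equations into one sum of squares. The condition "$g\in\mathcal F_r^*$ and $\hat{\mathcal L}(g)\le z$" is now described by five polynomials of degree $O(L\ell)$ in $O(D_r)$ variables. Each has $(L\ell)^{O(D_r)}$ coefficients, and they can be computed in $N(L\ell)^{O(D_r)}$ operations. For (ii), we avoid listing the words by summing $\phi_0,\dots,\phi_{L-1}$, where

$$\phi_0=\|C'B'\|_F^{2q},\qquad\phi_{k+1}(C',A',B')=\sum_ip_i^-\phi_k(C',A',A_i'B').$$

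Bisection on $z\in[0,\hat{\mathcal L}(0)]$ performs step 1 of Algorithm 1. Since $\mathbb E\hat{\mathcal L}(0)\le cp\nu$, it takes $O(\ell)$ rounds with probability $1-\delta$. Step 2 compares algebraic numbers of degree $(L\ell)^{O(D_{r_{\max}})}$, which fits within the same time bound. ∎

### C.5 Proof of Theorem 3

All matrices have finite rank, so finite dimensional perturbation bounds apply. Put $O=U_r\Sigma_r^{1/2}$, $R=V_r\Sigma_r^{1/2}$, $Z=(O;R)$ and

$$\mathcal D=\begin{pmatrix}0&\mathcal H\\\mathcal H^\top&0\end{pmatrix}.$$

Define $\hat Z$ and $\hat{\mathcal D}$ in the same way. Let $\varphi(x)=0$ for $x\le\sigma_{r+1}+\mathrm{gap}_r/4$ and $\varphi(x)=x$ for $x\ge\sigma_r-\mathrm{gap}_r/4$, with $\varphi$ linear in between. Its Lipschitz constant is at most $2\sigma_r/\mathrm{gap}_r$.

By Weyl's inequality, $\varphi(\mathcal D)=ZZ^\top/2$ and $\varphi(\hat{\mathcal D})=\hat Z\hat Z^\top/2$. A scalar Lipschitz bound also holds for symmetric matrices in the Frobenius norm. Hence

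$$\|\hat Z\hat Z^\top-ZZ^\top\|_F\le4\sqrt2\,\sigma_r\varepsilon/\mathrm{gap}_r.$$

Lemma 5.4 of [18] states that, for matrices with $r$ columns,

$$\min_{Q^\top Q=I}\|\hat Z-ZQ\|_F^2\le\frac{\|\hat Z\hat Z^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\,\sigma_r(Z)^2}.$$

Since $\sigma_r(Z)^2=2\sigma_r$, some $Q$ satisfies $\|\hat Z-ZQ\|_F\le\varepsilon':=5\sqrt{\sigma_r}\,\varepsilon/\mathrm{gap}_r$. The bounds for $\hat C$ and $\hat B$ follow.

Rotate $\hat O$ so that $Q=I$. Write $U\Sigma^{1/2}=[O,O_2]$. By Definition 2, $S_iO=O\tilde A_i^{(r)}+O_2G_i$, where $G_i$ is the lower left block of $\tilde A_i$. Since $O^\top O_2=0$,

$$\hat A_i-\tilde A_i^{(r)}=\hat O^\dagger S_i(\hat O-O)+\hat O^\dagger(O-\hat O)\tilde A_i^{(r)}+(\hat O^\top\hat O)^{-1}(\hat O-O)^\top O_2G_i.$$

We have $\|S_i\|\le1$, $\|\hat O^\dagger\|^2\le4/(3\sigma_r)$ and $\|O_2\|\le\sqrt{\sigma_r}$. The right side therefore has norm at most $2.5(1+\gamma)\varepsilon'/\sqrt{\sigma_r}$. ∎

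### C.6 Proof of Theorem 4

Let $M_k$ be the submatrix of $\mathcal H$ with the same indices as $Y_k$. We first show that, with probability at least $1-4\delta$,

$$\|Y_k-M_k\|\le\lambda_k\qquad\text{for all }k<L. \tag{9}$$

Condition on the modes $\theta_0^t$, assuming the first inequality of Proposition 3. This fixes $p^+$ and does not affect the law of $\mathbf u^t$, $\xi^t$ or $W_k^t$ for $k<L$. On $\Omega$, the vectors $e^t$ change $Y_k$ by at most $\sqrt{d_k/N}$ in norm. We may therefore replace $y$ by $y-e$, which is $\mathrm{subg}(2\nu)$ given the modes.

Put $b_0=c\sqrt{\nu mp}\,\ell$ with $c$ large. Given the modes, $\|y\|\|u_j\|$ has second moment at most $b_0^2$, and it exceeds $b_0$ with probability at most $\delta/T$. Delete the summands of $Y_k$ for which it exceeds $b_0$. With probability $1-\delta$ this changes no $Y_k$. It leaves an average of $N$ i.i.d. matrices $X_t$, each with at most one nonzero block.

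*Fluctuation.* We have $\|X_t\|\le b_0\sqrt{Nd_k}$. The matrix $\mathbb EX_tX_t^\top$ is block diagonal, and its block $a$ has norm at most $b_0^2\sum_bp_{ab}/p^+_{ab}\le b_0^2d_k$. The same bound holds for $\mathbb EX_t^\top X_t$. Apply Proposition 5 with $x=L\ell$. With probability $1-\delta$, the deviation from the mean is at most $cb_0L\ell\sqrt{d_k/N}$ for every $k<L$.

*Bias.* There are three contributions to $\|\mathbb EX_t-M_k\|_F$.

- Deleting large summands changes the conditional mean of $yu_j^\top$ by at most $b_0/\sqrt N$, by Cauchy–Schwarz. The weights $p_w/\sqrt{p_w^+}$ have square sum at most one, so the contribution is at most $b_0/\sqrt N$.
- At most $s^k\le d_k^2$ words are removed by the indicator, and each has $p_w<1/(Nd_k)$. They contribute at most $\beta\sqrt{d_k/N}$.
- The remaining words carry the weight $p_w/\sqrt{p_w^+}$ instead of $\sqrt{p_w}$. Proposition 4, with $v_i=p_i/\sqrt{p_i^+}$, bounds the contribution by $2\beta kh\sqrt s\le2\beta L\sqrt{\ell d_k/N}$.

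This proves (9).

*Thresholding.* Let $r$ count the singular values of $M_k$ above $\lambda_k$, and let $M_k'$ be its best rank $r$ approximation. By (9), $\hat M_k$ has rank at most $r$, and $\|\hat M_k-M_k'\|\le4\lambda_k$. Thus

$$\|\hat M_k-M_k\|_F^2\le64r\lambda_k^2+2\sum_{j>r}\sigma_j(M_k)^2\le64\sum_j\min\{\sigma_j(M_k)^2,\lambda_k^2\}.$$

Now $\|M_k\|_F^2\le\kappa\rho^k$ and $\operatorname{rank}M_k\le\min(n,ms^{\lfloor k/2\rfloor})$. So the last sum is at most

$$\min\big\{\kappa\rho^k,\ \sqrt s\,n\Lambda s^{k/2}/N,\ m\Lambda s^k/N\big\}.$$

Use $\min(x,x')\le x^{1-\Delta}x'^{\Delta}$ and $\rho^{1-\Delta_z}z^{\Delta_z}=1$, with $z=\sqrt s$ and $z=s$. Summing over $k$ with multiplicities $k+1\le L$, and adding the tail (4), gives

$$\|\hat{\mathcal H}-\mathcal H\|_F^2\le64\kappa L^2\min\Big\{\Big(\frac{\sqrt s\,n\Lambda}{\kappa N}\Big)^{\Delta_{\sqrt s}},\ \Big(\frac{m\Lambda}{\kappa N}\Big)^{\Delta_s}\Big\}+\frac1N.\qquad∎$$

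### C.7 Proof of Theorem 5

Both lower bounds use the following observation.

**Proposition 9.** *Suppose a scalar function $f$ is supported on words of length $k$, satisfies $f^2\le\rho^k/2$, and has Hankel rank at most $n$. Then a system in $\mathcal M_{n,\rho}$ realizes $f$.*

*Proof.* In the realization from Proposition 6, only finitely many $CA_w$ are nonzero. Replace $(C,B)$ by $(\tau C,B/\tau)$. For small $\tau>0$, this gives $\|CA_w\|_F^2\le\rho^{|w|}/2$ for every $w$. ∎

Let $k_*$ be the largest odd integer with $(s/\rho)^{k_*}\le T$. Then $s^{k_*}\ge s^{-2}T^{1-\Delta_s}$. Put

$$d=\min\big(\lfloor n/6\rfloor,\ s^{(k_*-1)/2}\big),\qquad j=\lceil\log_sd\rceil,\qquad k=2j+1\le k_*.$$

Choose a set $\mathcal U$ of $d$ words of length $j$. Let $\mathcal W=\{aib:a,b\in\mathcal U,\ i\in[s]\}$, which has $J=sd^2$ elements. For $\omega\in\{\pm1\}^{\mathcal W}$, let $f_\omega(w)=\epsilon\omega_w$ on $\mathcal W$ and zero elsewhere, where $\epsilon^2=s^k/(4T)\le\rho^k/4$.

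Every nonzero Hankel entry lies in a row indexed by a prefix of a word in $\mathcal U$, or in a column indexed by a suffix of one. There are at most $d+\sum_{i<j}s^i\le3d$ of each. So the rank is at most $6d\le n$, and Proposition 9 applies.

Changing one sign $\omega_w$ shifts an output by $2\epsilon$ times an input whenever the preceding $k$ modes spell $w$. The relative entropy between the two data laws is thus at most $2T\epsilon^2s^{-k}=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument. Draw $\omega$ uniformly, and guess $\omega_w$ by the sign of $\hat{\mathcal H}[\emptyset,w]$. Each guess is wrong with probability at least $1/4$. Since at most $J$ guesses are wrong, at least $J/8$ are wrong with probability at least $1/7$. This also holds for some fixed $\omega$. Each wrong guess costs squared error at least $\epsilon^2s^{-k}=1/(4T)$, so the total error is at least

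$$\frac J{32T}=\frac{\min(s\lfloor n/6\rfloor^2,\ s^{k_*})}{32T}.\qquad∎$$

### C.8 Proof of Theorem 6

Suppose such an estimator exists. Put $\chi=\log(1/\rho)/\log s$, so that $\Delta_{\sqrt s}=\chi/(\chi+\frac12)$. For a large constant $K$, set

$$2\alpha=(K+1)\chi,\qquad\epsilon=d^{-\alpha},\qquad\epsilon'=\epsilon/\log^2d,\qquad T=\lceil d^{K/2+2\alpha-1}\rceil.$$

We construct a test that contradicts Conjecture 1. As usual, real numbers are sampled to polynomially many bits.

*Encoding.* Choose $K$ disjoint groups of $\lfloor d/K\rfloor$ variables. Keep the XOR samples with one variable in each group; each sample is kept with constant probability. Give the variables distinct labels $a(i)\in[s]^j$, where $j=\lceil\log_sd\rceil$. Encode a tuple $(i_1,\dots,i_K)$ by the codeword

$$1^{j+1}\;2\;a(i_1)\;2\;a(i_2)\;2\cdots a(i_K)\;2,$$

of length $k=(K+1)(j+1)+1$. The marker $1^{j+1}$ appears only at the start of a codeword, and every codeword ends in $2$. Hence occurrences of codewords cannot overlap, as in [19].

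Let $f=\epsilon'x_{i_1}\cdots x_{i_K}$ on codewords and $f=0$ elsewhere. This function is a product over consecutive segments of the word. A cut splits at most one segment, whose factor has at most $d$ nonzero values. Each of the $k+1$ cuts therefore has rank at most $d$, and the Hankel rank is at most $n=(k+1)d$. Also $s^k=\Theta(d^{K+1})$, so $\rho^k=\Theta(\epsilon^2)$. Proposition 9 applies for large $d$.

*Simulating the modes.* Draw i.i.d. uniform modes and read them in reverse time, as in (3). Replace each occurrence of a codeword by the encoding of a fresh XOR sample. Because codewords cannot overlap, this neither creates nor destroys an occurrence. Given their locations and all other modes, the original codewords were independent and uniform. So the law of the modes is unchanged. At most $T$ samples are used.

*Simulating inputs and outputs.* Each occurrence affects at most one input–output pair, through $y=\epsilon'\psi u+\zeta$, where $\psi=x_{i_1}\cdots x_{i_K}$. Different occurrences affect disjoint pairs. All remaining inputs and outputs are independent standard Gaussians.

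The law of $(u,|y|)$ does not depend on $\psi$, and

$$\mathbb E\big[\operatorname{sign}y\mid u,|y|\big]=\psi\tanh(\epsilon'u|y|).$$

Sample $(u,|y|)$. Then let $\operatorname{sign}y$ be the XOR label times an independent sign of mean $\tanh(\epsilon'u|y|)/\epsilon$. This conversion is in the spirit of the rejection kernels of [20]. It is exact whenever $|uy|\le\log^2d$, and otherwise we choose the sign arbitrarily. At bias $\epsilon$, the simulated data are therefore within total variation $cTe^{-c'\log^2d}=o(1)$ of data from the system $f$, for an absolute $c'>0$.

*Testing.* Run the estimator within its time bound, and predict the parity of a codeword $w$ by the sign of $\hat{\mathcal H}[\emptyset,w]$. Being wrong on a quarter of the codewords would cost squared error at least

$$\tfrac14\lfloor d/K\rfloor^Ks^{-k}\epsilon'^2=d^{-(K+1)\chi-1-o(1)}.$$

The promised error is

$$b\,n^bT^{-\Delta}=d^{\,b-\Delta(K(\chi+1/2)+\chi-1)+o(1)}.$$

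Since $\Delta(\chi+\frac12)>\chi$, the promised error is smaller once $K$ is large enough. With probability $2/3-o(1)$, the predictor thus has correlation at least $\epsilon/2$ with the label of a fresh sample. At bias zero, every predictor has correlation zero.

Repeat the construction $\lceil\log d\rceil$ times with new samples. Evaluate each predictor on $\lceil\epsilon^{-2}\log^2d\rceil$ further samples, and declare bias $\epsilon$ if some empirical correlation exceeds $\epsilon/4$. By Hoeffding's inequality, both error probabilities are $o(1)$. The test runs in polynomial time and, with probability $1-o(1)$, consumes $o(d^{K/2+2\alpha-1/2})$ samples. This contradicts Conjecture 1. ∎
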